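# The stationary set of the FB merit function for affine problems with the Cartesian $P_0$-property

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fischer–Burmeister merit function; Symmetric cones; Stationary points; Connected components; Existential theory of the reals

**Abstract.** For an affine symmetric cone complementarity problem with the Cartesian $P_0$-property, the stationary points of the Fischer–Burmeister merit function are the solutions, by a theorem of Pan, Chang and Chen. On an irreducible cone they form a convex set. We show that on the product of a half-line and the semidefinite cone of order $r$, the largest possible number of connected components is $2^{\Theta(r^2)}$. We also determine this number, up to a constant factor in the exponent, for every symmetric cone with at least three irreducible factors. On two semidefinite cones, the stationary set can be homeomorphic to the product of a ray and any closed semialgebraic set, and deciding whether it is nonempty is complete for the existential theory of the reals.

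## 1. Introduction

Let $\mathbb A=\mathbb A_1\times\cdots\times\mathbb A_m$ be a Euclidean Jordan algebra with simple factors $\mathbb A_i$ (see Section 2), and let $\mathcal K$ be its cone of squares. For an affine map $F:\mathbb A\to\mathbb A$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle \zeta,F(\zeta)\rangle=0. \tag{1}$$

It includes the linear complementarity problem (LCP) and its second-order cone and semidefinite versions. One way to solve (1) is to minimize the Fischer–Burmeister (FB) merit function

$$\Psi_{\rm FB}(\zeta)=\tfrac12\big\|(F(\zeta)^2+\zeta^2)^{1/2}-F(\zeta)-\zeta\big\|^2. \tag{2}$$

For monotone problems, stationary points of (2) were shown to be solutions by Tseng [22] on semidefinite cones and by Chen and Tseng [2] on second-order cones. Pan, Chang and Chen [16] proved this on all symmetric cones, and weakened monotonicity to the Cartesian $P_0$-property of Chen and Qi [3].

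Monotonicity gives more than that. The stationary set is then convex, and it is nonempty when (1) is strictly feasible [5, Chapter 2]. We ask how much of this structure can be added to the conclusion of [16] under the weaker hypothesis.

Bounded solution sets of $P_0$ problems are known to be connected; see [8,10] and [5, Section 3.6]. In the other direction, Kojima, Megiddo, Noma and Yoshise [11] proved that solvability of the LCP with a $P_0$-matrix is NP-complete. Their result needs an unbounded number of factors, since the solution set of an LCP is a union of at most $2^m$ polyhedra. For $m=1$ the Cartesian $P_0$-property is just monotonicity, so one might expect products of few cones to behave well.

We show that this expectation fails for $m=2$, and we measure by how much.

- On the product of a half-line and the semidefinite cone of order $r$, the maximal number of components of the stationary set is $2^{\Theta(r^2)}$. We find the order of the exponent whenever $m\ge3$, and whenever $m=2$ and neither factor has rank two (Theorem 3.1).
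- On two semidefinite cones, every closed semialgebraic set, multiplied by a ray, is homeomorphic to a stationary set (Theorem 3.2).
- Deciding whether a stationary point exists is $\exists\mathbb R$-complete on two semidefinite cones, even under strict feasibility. It is NP-hard on a half-line times one semidefinite cone (Theorem 3.3).

Embedding an LCP in diagonal matrices gives at most $2^{O(r)}$ components. The order $2^{\Theta(r^2)}$ is known for the algebraic degree of semidefinite programming [7,15], but that degree counts complex critical points. To obtain this many real components with a single scalar parameter, we make one matrix inequality of order $O(r)$ perform about $r^2$ squarings in succession.

## 2. Preliminaries

We follow [6] for Euclidean Jordan algebras and use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The factor $\mathbb A_i$ has dimension $n_i$ and rank $r_i$, and $e$ denotes a unit element. We write $\mathcal S_p$ for the algebra of real symmetric matrices of order $p$. All matrix norms are Frobenius norms.

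By the classification in [6, Chapter V], a simple algebra of rank one is $\mathbb R$. One of rank two has $n_i\ge3$, and its cone is the second-order cone $\{(w_0,\bar w):w_0\ge\|\bar w\|\}$. One of rank $r_i\ge4$ consists of the real, complex or quaternionic Hermitian matrices of order $r_i$. In all cases $n_i\le4r_i^2$.

A linear map $\mathcal M$ has the *Cartesian $P_0$-property* if every $\zeta\ne0$ has a block $\zeta_\nu\neq0$ with $\langle\zeta_\nu,(\mathcal M\zeta)_\nu\rangle\ge0$. We call $F$ *admissible* if it is affine and $\nabla F$, the adjoint of its linear part, has this property. The solution set of (1) is denoted by $\operatorname{SOL}(F)$. The problem is *strictly feasible* if $\zeta$ and $F(\zeta)$ both lie in $\operatorname{int}\mathcal K$ for some $\zeta$.

**Theorem 2.1** ([16, Theorem 3.1(b)]). *If $F$ is admissible, the set of stationary points of $\Psi_{\rm FB}$ is $\operatorname{SOL}(F)$.*

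The factors in [16] have rank at least two. The proof there also covers factors $\mathbb R$. Indeed, with $z=\sqrt{x^2+y^2}>0$ and $\phi=z-x-y$, the partial derivatives of $\phi^2/2$ have product $\phi^4/(2z^2)$, which gives [16, Proposition 3.3] in rank one.

All our examples are admissible for the following reason.

**Lemma 2.1.** *Let $F$ be affine. If each $F_i$ depends only on $\zeta_1,\dots,\zeta_i$ and is monotone in $\zeta_i$, then $F$ is admissible.*

**Proof.** The operator $\nabla F$ is block upper triangular with monotone diagonal blocks. Take the last index $\nu$ with $\zeta_\nu\ne0$. □

The next lemma lets us place a monotone problem on several cones inside a single cone.

**Lemma 2.2.** *Let $\mathbb B$ be a subalgebra of a Euclidean Jordan algebra, $\Pi$ the orthogonal projection onto $\mathbb B$, and $H:\mathbb B\to\mathbb B$ affine and monotone. Then $\widehat H(\zeta)=H(\Pi\zeta)+\zeta-\Pi\zeta$ is monotone, and $\operatorname{SOL}(\widehat H)=\operatorname{SOL}(H)$.*

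**Proof.** Monotonicity is clear. The cone $\mathcal K_{\mathbb B}$ of $\mathbb B$ lies in the larger cone $\mathcal K$, so $\operatorname{SOL}(H)\subseteq\operatorname{SOL}(\widehat H)$. Both cones are self-dual, so $\Pi\mathcal K\subseteq\mathcal K_{\mathbb B}$. For $\zeta\in\operatorname{SOL}(\widehat H)$ we therefore have $\Pi\zeta,H(\Pi\zeta)\in\mathcal K_{\mathbb B}$ and

$$0=\langle\Pi\zeta,H(\Pi\zeta)\rangle+\|\zeta-\Pi\zeta\|^2 .$$

Both terms are nonnegative, so both vanish. □

We apply Lemma 2.2 to $\mathbb B=\mathcal S_{p_1}\times\cdots\times\mathcal S_{p_k}$, viewed as block diagonal matrices among the Hermitian matrices of any order at least $\sum_jp_j$.

Finally, we recall the multihomogeneous Bézout bound.

**Lemma 2.3** ([13]). *Let the unknowns of a square polynomial system be split into groups of sizes $g_0,\dots,g_m$. Suppose that equation $j$ has degree at most $d_{jl}$ in group $l$. Then the number of isolated complex solutions is at most the coefficient of $\prod_lh_l^{g_l}$ in $\prod_j\sum_ld_{jl}h_l$.*

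## 3. Main results

We begin by showing that linear equations can be imposed on the solutions of a monotone problem without losing monotonicity. The construction uses a zero diagonal entry, as in the standard examples of semidefinite duality gaps. It was suggested by Rockafellar's convex function whose subdifferential has a nonconvex domain [17, Section 23].

**Lemma 3.1.** *Let $H$ be affine and monotone on a Euclidean Jordan algebra $\mathbb B$, and let $g(w)=\mathcal Gw+g_0$ be an affine map from $\mathbb B$ to $\mathbb R^k$. Write $U=\begin{pmatrix}s&u^T\\u&U'\end{pmatrix}\in\mathcal S_{k+1}$ with $s\in\mathbb R$, and put*

$$\widetilde H(w,U)=\left(H(w)-2\mathcal G^*u,\ \begin{pmatrix}0&g(w)^T\\ g(w)&I\end{pmatrix}\right).$$

*Then $\widetilde H$ is monotone on $\mathbb B\times\mathcal S_{k+1}$, and*

$$\operatorname{SOL}(\widetilde H)=\{(w,\operatorname{Diag}(s,0)):\ w\in\operatorname{SOL}(H),\ g(w)=0,\ s\ge0\}.$$

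**Proof.** The terms added to the linear part of $H$ form a skew-symmetric operator, so $\widetilde H$ is monotone. The second component of $\widetilde H$ is positive semidefinite exactly when $g(w)=0$. In that case it is orthogonal to $U\succeq0$ exactly when $U'=0$, which forces $u=0$. The remaining conditions say that $w\in\operatorname{SOL}(H)$. □

In Lemmas 2.2 and 3.1, the constant terms of the data affect only the constant term of the new map, and they do so affinely. They may therefore depend affinely on the variable of an earlier factor.

Our lower bounds come from monotone problems whose solutions oscillate with a parameter. A *$k$-fold* on an algebra $\mathbb B$ consists of a monotone affine map $H$, a vector $b\in\mathbb B$ and an affine function $o:\mathbb R\times\mathbb B\to\mathbb R$ with two properties:

(i) For each $t\in[-1,1]$, the set $\operatorname{SOL}(H+tb)$ is nonempty and $o(t,\cdot)$ has a constant value $f(t)$ on it.

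(ii) The function $f$ is continuous, and $[-1,1]$ contains $k$ closed intervals with disjoint interiors, each mapped by $f$ onto $[-1,1]$.

We will use the following consequence of the intermediate value theorem.

$(\ast)$ If a continuous function takes the values $\alpha<\beta$ on a compact interval, then some closed subinterval is mapped onto $[\alpha,\beta]$, with its interior mapped into $(\alpha,\beta)$.

To see this, take a closest pair of points at which the values are $\alpha$ and $\beta$.

The next proposition is the main construction. Its arrangement of indices comes from Strassen's degeneration of matrix multiplication into independent products [20]. Repeated squaring is a familiar device in semidefinite programming; see Tarasov and Vyalyi [21]. Here the products are ordered so that they can be used one after another.

**Proposition 3.1.** *For every $d\ge1$, the algebra $\mathcal S_{3d}\times\mathcal S_{4d}$ has a $2^{d^2}$-fold.*

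**Proof.** Put $N=d^2$. Enumerate the entries of $z=(z_{ij})\in\mathbb R^{d\times d}$ row by row as $z_1,\dots,z_N$, so that $(i,j)$ has number $\nu=(i-1)d+j$. Entries with an index out of range are zero. Define the $d\times3d$ matrix $V(z)=[A\ \ B]$ by

$$A_{li}=z_{il}\quad(1\le i\le d),\qquad B_{lk}=z_{k-l,l}\quad(1\le k\le2d),$$

for $1\le l\le d$. Each variable occurs once in $A$ and once in $B$, so $\|V(z)\|=\sqrt2\,\|z\|$.

For $T\in\mathcal S_{3d}$ let $\pi_\nu(T)=T_{i,\,d+i+j}$. These are $N$ distinct entries of $T$, and

$$\pi_\nu\big(V(z)^TV(z)\big)=\sum_{l=1}^dz_{il}\,z_{i+j-l,\,l}=z_\nu^2+\rho_\nu(z), \tag{3}$$

where $\rho_\nu$ collects the terms with $l\ne j$. If $l>j$, then $z_{il}$ comes after $z_\nu$. If $l<j$, then $z_{i+j-l,l}$ lies in a later row or is zero. Hence $\rho_\nu$ is a sum of fewer than $d$ products $z_\mu z_{\mu'}$ with $\mu>\nu$.

Let $a=a_1=1/(1000d)$ and $a_{\nu+1}=a_\nu^2$. Define affine functions $z=z(t,T)$ and $o$ by

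$$z_1=2at,\qquad z_{\nu+1}=4\big(\pi_\nu(T)-a_{\nu+1}\big)\quad(1\le\nu<N),\qquad o=\frac{4\big(\pi_N(T)-a_{N+1}\big)}{a_{N+1}}. \tag{4}$$

With $V=V(z(t,T))$, consider the semidefinite program

$$\min\ \operatorname{tr}T\quad\text{subject to}\quad T\succeq0,\qquad\begin{pmatrix}I&V\\V^T&T\end{pmatrix}\succeq0 . \tag{5}$$

Its constraints are equivalent to $T\succeq V^TV$. Write the block matrix as $\mathcal CT+C_0+tC_1$ with $\mathcal C$ linear, and set

$$H(T,\Lambda)=(I-\mathcal C^*\Lambda,\ \mathcal CT+C_0),\qquad b=(0,C_1).$$

The linear part of $H$ is skew-symmetric. The set $\operatorname{SOL}(H+tb)$ consists of the primal–dual feasible pairs of (5) with zero duality gap.

We first verify (i). For $|t|\le1$ and $\|T\|\le a$, (4) gives

$$\|z\|\le2a+4a+4\sum_{\nu\ge2}a_\nu\le7a,\qquad\text{and so}\qquad\|V\|\le10a .$$

The linear part of $T\mapsto V$ has norm at most $4\sqrt2<6$. Thus $T\mapsto V^TV$ maps the ball $\|T\|\le a$ into itself, with Lipschitz constant at most $120a\le1/8$. It has a unique fixed point $T(t)$ in this ball, and $T(t)$ is continuous in $t$.

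Let $V_0$ be the value of $V$ at $T(t)$. Suppose that $T(t)+\Delta$ is feasible for (5), and let $V_0+D$ be the corresponding value of $V$. Then $\|D\|\le6\|\Delta\|$ and

$$\Delta\succeq E:=V_0^TD+D^TV_0 .$$

Both $\|E\|$ and $|\operatorname{tr}E|$ are at most $2\|V_0\|\|D\|\le\|\Delta\|/8$. The trace of a positive semidefinite matrix is at least its norm, so

$$\operatorname{tr}\Delta=\operatorname{tr}(\Delta-E)+\operatorname{tr}E\ge\|\Delta-E\|-\tfrac18\|\Delta\|\ge\tfrac34\|\Delta\| .$$

Therefore $T(t)$ is the unique minimizer of (5). The matrix $(a/\sqrt{3d})I$ has norm $a$ and is strictly feasible, because $100a^2<a/\sqrt{3d}$. By strong duality, $\operatorname{SOL}(H+tb)$ is nonempty. Since $o$ depends only on $T$, property (i) holds and $f$ is continuous.

We now construct the intervals in (ii). On the cube $[-2,2]^N$, define

$$R_\nu(s)=\rho_\nu(a_1s_1,\dots,a_Ns_N)/a_{\nu+1}.$$

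Each product in $R_\nu$ has a coefficient $a_\mu a_{\mu'}/a_{\nu+1}\le a$, because $\mu>\nu$. Hence both $|R_\nu|$ and the Lipschitz constant of $R_\nu$ in the maximum norm are at most $4da\le1/4$.

Fix $\sigma\in\{-1,1\}^N$ and $\theta\in[-1,1]$, and consider the equations

$$s_\nu=\sigma_\nu\sqrt{1+s_{\nu+1}/4-R_\nu(s)}\quad(1\le\nu\le N),\qquad s_{N+1}:=\theta. \tag{6}$$

The radicands lie in $[1/4,7/4]$, where the square root is $1$-Lipschitz. The right-hand side of (6) is thus a self-map of the cube with Lipschitz constant at most $1/2$. Its fixed point $s$ depends continuously on $\theta$.

Put $t=s_1/2$, $z_\nu=a_\nu s_\nu$ and $T=V(z)^TV(z)$. By (3) and (6),

$$\pi_\nu(T)=a_{\nu+1}\big(s_\nu^2+R_\nu(s)\big)=a_{\nu+1}(1+s_{\nu+1}/4).$$

So (4) holds with $o=\theta$. Moreover $\|z\|\le3a$, which gives $\|T\|\le18a^2\le a$. It follows that $T=T(t)$ and $f(t)=\theta$.

As $\theta$ runs through $[-1,1]$, the number $t$ runs through a closed interval $I_\sigma\subseteq[-1,1]$, and $f(I_\sigma)=[-1,1]$. On $I_\sigma$ the vector $z(t,T(t))$ has sign pattern $\sigma$. The $2^N$ intervals are therefore disjoint. □

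Define

$$\delta_i=\begin{cases}\log_2n_i,&r_i=2,\\ n_i,&r_i\ne2,\end{cases}\qquad\qquad\delta(\mathbb A)=\sum_{i=1}^m\delta_i .$$

**Corollary 3.1.** *There is an absolute constant $c_0>0$ such that every simple algebra $\mathbb A_i$ has a $k_i$-fold with $k_i\ge2^{c_0\delta_i}$.*

**Proof.** On any simple algebra, take $H(w)=w$ and $b=-e$. The unique solution is $w=t_+e$, where $t_+=\max(t,0)$. The function $o=4\operatorname{tr}(w)/r_i-2t-1$ gives $f(t)=2|t|-1$, so there is a $2$-fold. This covers all algebras of bounded dimension.

If $r_i\ge7$, Proposition 3.1 and Lemma 2.2 give a fold with $\log_2k_i=\lfloor r_i/7\rfloor^2$. This suffices because $n_i\le4r_i^2$.

If $r_i=2$, put $p=n_i-1$ and consider

$$H_\tau(w)=(w_0-\tau,\ w_1-1,\ 2w_2-1,\ \dots,\ pw_p-1).$$

This map is strongly monotone, so the problem has a unique solution, which is continuous in $\tau$. For $\lambda\in[1,p]$, put

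$$w_j=\frac1{j+\lambda}\quad(1\le j\le p),\qquad w_0=\|\bar w\|,\qquad\tau=(1-\lambda)w_0 .$$

Then $H_\tau(w)=\lambda(w_0,-\bar w)$, so $w$ is that solution. By uniqueness, the continuous map $\lambda\mapsto\tau$ is injective, and hence strictly monotone.

The Cauchy matrix $(1/(j+\lambda))_{j,\lambda=1}^p$ is nonsingular. Some linear function $o$ of $\bar w$ therefore equals $(-1)^\lambda$ at $\lambda=1,\dots,p$. Parametrizing the range of $\tau$ affinely by $[-1,1]$ and applying $(\ast)$, we obtain an $(n_i-2)$-fold. □

The matching upper bound needs no assumption on the linear part of $F$. We count critical points, in the manner of Milnor [12], while keeping the factors separate.

**Proposition 3.2.** *For every affine $F$, the set $\operatorname{SOL}(F)$ has at most $2^{13\delta(\mathbb A)}$ connected components.*

**Proof.** If $r_i\ne2$, a pair $x,y\in\mathbb A_i$ is complementary exactly when

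$$x=u^2,\qquad y=v^2,\qquad\langle x,y\rangle=0 \tag{7}$$

for some $u,v\in\mathbb A_i$. If $r_i=2$, we use instead four real auxiliary variables and the equations

$$x_0=u_1^2,\quad y_0=u_2^2,\quad x_0^2-\|\bar x\|^2=u_3^2,\quad y_0^2-\|\bar y\|^2=u_4^2,\quad\langle x,y\rangle=0. \tag{8}$$

Write either system as $Q_i(\xi_i)=0$, with $\alpha_i$ unknowns and $\beta_i$ quadratic equations. Thus $(\alpha_i,\beta_i)=(4n_i,2n_i+1)$ for (7), and $(\alpha_i,\beta_i)=(2n_i+4,5)$ for (8). Let $\ell(\xi)=y-F(x)$, where $x$ and $y$ now collect all blocks. Then $\operatorname{SOL}(F)$ is a linear image of the zero set $X$ of

$$P(\xi)=\tfrac12\|\ell(\xi)\|^2+\tfrac12\sum_i\|Q_i(\xi_i)\|^2 .$$

It suffices to bound the number $J$ of components $X_1,\dots,X_J$ of $X$, which is finite because $X$ is algebraic.

Choose points $\xi^j\in X_j$ and a closed ball $B$, centered at $0$ and of radius $R$, that contains them in its interior. The compact sets $X_j\cap B$ have pairwise disjoint compact neighborhoods $W_j$ relative to $B$. For $\eta>0$, Sard's theorem gives a vector $c$ with $\|c\|\le\eta^2$ such that all critical points of

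$$P_\eta(\xi)=P(\xi)+\eta\|\xi\|^2-\langle c,\xi\rangle$$

are nondegenerate. A minimizer $\xi$ of $P_\eta$ on $W_j$ satisfies

$$P(\xi)+\eta\|\xi\|^2\le\eta\|\xi^j\|^2+2R\eta^2 .$$

As $\eta\to0$, these minimizers can accumulate only in $X_j\cap\operatorname{int}B$, which lies in the interior of $W_j$. Hence $P_\eta$ has at least $J$ critical points when $\eta$ is small.

Introduce new unknowns $\mu_i\in\mathbb R^{\beta_i}$. The critical points correspond to the real solutions of a system

$$\mu_i=Q_i(\xi_i),\qquad \ell_i(\xi)+\nabla Q_i(\xi_i)\mu_i=0\qquad(1\le i\le m),$$

with affine maps $\ell_i$. These solutions are nonsingular, because eliminating $\mu$ from the Jacobian leaves the Hessian of $P_\eta$. In particular, they are isolated among the complex solutions.

Apply Lemma 2.3 to the groups $\xi,\mu_1,\dots,\mu_m$. It bounds $J$ by the coefficient of $\prod_ih_0^{\alpha_i}h_i^{\beta_i}$ in $\prod_i(h_0+h_i)^{\alpha_i}(2h_0+h_i)^{\beta_i}$. Therefore

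$$J\le\prod_{i=1}^m2^{\beta_i}\binom{\alpha_i+\beta_i}{\beta_i}.$$

The $i$th factor is at most $2^{8n_i+2}$ if $r_i\ne2$, and at most $(2n_i+9)^5\le n_i^{13}$ if $r_i=2$. □

Let $\kappa(\mathbb A)$ be the largest number of connected components of the stationary set of $\Psi_{\rm FB}$, over all admissible maps on $\mathbb A$.

**Theorem 3.1.** *If $m=1$, then $\kappa(\mathbb A)=1$. If $m\ge3$, or if $m=2$ and neither factor has rank two, then*

$$2^{c\,\delta(\mathbb A)-1}\le\kappa(\mathbb A)\le2^{13\,\delta(\mathbb A)},$$

*where $c>0$ is an absolute constant. In particular, $\kappa(\mathbb R\times\mathcal S_r)=2^{\Theta(r^2)}$ as $r\to\infty$.*

**Proof.** By Theorem 2.1 we may count the components of $\operatorname{SOL}(F)$. For $m=1$ an admissible map is monotone, so this set is convex. The upper bound is Proposition 3.2.

Let $m\ge3$. Order the factors so that $\delta_1$ and $\delta_m$ are the two smallest values. Then $\sum_{1<i<m}\delta_i\ge\delta(\mathbb A)/3$. For $1<i<m$, let $(H_i,b_i,o_i)$ be the $k_i$-fold of Corollary 3.1, with function $f_i$. Define affine functions of $\zeta$ by

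$$t_2=\operatorname{tr}\zeta_1-1,\qquad t_{i+1}=o_i(t_i,\zeta_i)\quad(1<i<m),$$

and put

$$F_1=0,\qquad F_i=H_i(\zeta_i)+t_ib_i\quad(1<i<m),\qquad F_m=t_me .$$

This map is admissible by Lemma 2.1.

Repeated use of $(\ast)$ gives $k=\prod_{1<i<m}k_i$ subintervals of $[-1,1]$ with disjoint interiors, on each of which $f=f_{m-1}\circ\cdots\circ f_2$ is defined and has image $[-1,1]$. Fix $t_2$ in one of them. The first $m-1$ blocks of (1) can then be solved, and every way of solving them gives $t_m=f(t_2)$. The last block can be solved exactly when $t_m\ge0$.

Thus each of the $k$ intervals contains a value of $t_2$ that occurs in $\operatorname{SOL}(F)$ and a value that does not. Counting from the left, the occurring values in the odd-numbered intervals are separated by the missing values in the even-numbered ones. Hence $\operatorname{SOL}(F)$ has at least $k/2\ge2^{c_0\delta(\mathbb A)/3-1}$ components.

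Now let $m=2$, and let $\mathbb A_2$ have the larger rank $r$. Then $\delta(\mathbb A)\le8r^2$. Since $\kappa(\mathbb A)\ge1$, we may decrease $c$ and assume $r\ge9$. Put $d=\lfloor(r-2)/7\rfloor$ and take the fold of Proposition 3.1.

Set $F_1=0$ and $t=\operatorname{tr}\zeta_1-1$. Apply Lemma 3.1 to $H+tb$ and the single equation $o=0$, and use Lemma 2.2 to extend the result to a map $F_2$ with values in $\mathbb A_2$. The map $F$ is admissible, and a value $t\in[-1,1]$ occurs in $\operatorname{SOL}(F)$ exactly when $f(t)=0$. The counting argument above gives at least $2^{d^2-1}$ components. □

The last construction also says something about monotone problems on one semidefinite cone of order $r$. Along a line of constant terms, the set of solvable instances can have $2^{\Omega(r^2)}$ components. For a monotone LCP this set is an interval, because feasibility implies solvability [4, Section 3.1].

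We next let both factors be semidefinite. The following proposition shows that the Cartesian $P_0$-property then allows any affine semidefinite complementarity system to be reproduced, up to a ray.

**Proposition 3.3.** *Let $\ell:\mathcal S_p\times\mathcal S_p\to\mathbb R^k$ be affine, and let*

$$Z=\{(x,y):\ x\succeq0,\ y\succeq0,\ \langle x,y\rangle=0,\ \ell(x,y)=0\}. \tag{9}$$

*There is an admissible map $F$ on $\mathcal S_{2p+2}\times\mathcal S_{p+3}$ such that $\operatorname{SOL}(F)$ is the image of $Z\times\mathbb R_+$ under an injective linear map. If one of the equations in (9) is $\operatorname{tr}x+\operatorname{tr}y=R$ with $R>0$, then (1) can be made strictly feasible. For rational data, $F$ can be computed in polynomial time.*

**Proof.** We first arrange that $\ell$ vanishes at some pair of positive semidefinite matrices. Put $R=1$ if there is no trace equation. Pass to the matrices $\operatorname{Diag}(x,x_0)$ and $\operatorname{Diag}(y,y_0)$, subject to

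$$x_0=y_0,\qquad\ell(x,y)=(2x_0/R)\,\ell(0,0).$$

Complementarity forces $x_0=y_0=0$, so $Z$ is unchanged apart from zero entries. The linear equations hold at $x=y=0$, $x_0=y_0=R/2$, and the trace equation keeps its form. We retain the notation $x,y,\ell,p$ for the enlarged system, and construct $F$ on $\mathcal S_{2p}\times\mathcal S_{p+2}$.

Let $\mathcal E=\{\operatorname{Diag}(x,y):\ell(x,y)=0\}$, and let $\Pi_{\mathcal E}$ be the projection onto this affine subspace. Put $F_1(X)=X-\Pi_{\mathcal E}(X)$. This is the gradient of the convex function $\frac12\operatorname{dist}(X,\mathcal E)^2$, whose minimum over the cone is zero. Hence $F_1$ is monotone, and $\operatorname{SOL}(F_1)=\{X\in\mathcal E:X\succeq0\}$.

Let $x,y$ denote the diagonal blocks of $X$. Apply Lemma 3.1 on $\mathcal S_p$ to

$$H(w)=w-x+y,\qquad g(w)=\operatorname{tr}(x-w),$$

and extend the result to $\mathcal S_{p+2}$ by Lemma 2.2. Let $F_2$ be this map plus $\gamma\operatorname{tr}(F_1(X))I$, where $\gamma\ge0$ is a constant. The added term vanishes on $\operatorname{SOL}(F_1)$, and $F$ is admissible by Lemma 2.1.

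The only solution for $H$ is the positive part $w=(x-y)_+$. If $P$ is the orthogonal projector onto its range, then

$$g(w)=\langle I-P,x\rangle+\langle P,y\rangle .$$

For $x,y\succeq0$, the equation $g(w)=0$ thus makes the ranges of $x$ and $y$ orthogonal. Conversely, $\langle x,y\rangle=0$ gives $w=x$. Therefore

$$\operatorname{SOL}(F)=\{(\operatorname{Diag}(x,y),\ \operatorname{Diag}(x,s,0)):\ (x,y)\in Z,\ s\ge0\}.$$

If the trace is constant on $\mathcal E$, then $F_1(\tau I)=\tau I-\Pi_{\mathcal E}(0)\succ0$ for large $\tau$. With $\tau$ fixed, $F_2(\tau I,I)\succ0$ for large $\gamma$, which gives strict feasibility. For rational data, $\Pi_{\mathcal E}$ is found by Gaussian elimination, and $\tau$ and $\gamma$ can be chosen by diagonal dominance. □

**Theorem 3.2.** *Let $S\subseteq\mathbb R^k$ be semialgebraic.*

(a) *If $S$ is closed, there is an admissible map on a product of two real symmetric matrix algebras whose stationary set is carried homeomorphically onto $S\times\mathbb R_+$ by a linear map. If $S$ is compact, the problem can be chosen strictly feasible.*

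(b) *Whether or not $S$ is closed, it is a linear image of the stationary set of an admissible map on such a product.*

**Proof.** (a) By the finiteness theorem [1, Section 2.7], $S=\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ for finitely many polynomials $f_{ij}$. So $S$ is the zero set of $\prod_i\sum_j(-f_{ij})_+$.

This function can be evaluated by affine operations, squarings and positive parts, using $2uv=(u+v)^2-u^2-v^2$ for products. Introduce a variable for each input and each intermediate value. Represent each variable $v$ as $x_v-y_v$, where $x_v,y_v\ge0$ and $x_vy_v=0$. This representation is unique, and $v_+=x_v$. A squaring $u=v^2$ holds exactly when

$$\begin{pmatrix}1&v\\v&u\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}u&-v\\-v&1\end{pmatrix}$$

are positive semidefinite and orthogonal, since their inner product is $2(u-v^2)$.

Place all these pairs along the diagonals of $x$ and $y$, and require the other entries and the final value to vanish. This gives a set $Z$ of the form (9). All its entries are continuous functions of the inputs, so a linear map carries $Z$ homeomorphically onto $S$.

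If $S$ is compact, choose $R>0$ larger than $\operatorname{tr}x+\operatorname{tr}y$ on $Z$. Append a slack diagonal entry to $x$ and a zero entry to $y$, and require the total trace to be $R$. Proposition 3.3 and Theorem 2.1 now give (a).

(b) Write $S$ as a finite union of sets defined by polynomial equations and strict inequalities. Replacing each inequality $f>0$ by $u^2f=1$, with a new variable $u$, exhibits $S$ as a projection of a closed semialgebraic set. Apply (a) to that set. □

Two factors are necessary in Theorem 3.2, because one factor gives a convex set. The ray cannot be omitted either, because bounded solution sets of Cartesian $P_0$ problems are connected [5, Section 3.6].

We finish with the question of whether $\Psi_{\rm FB}$ has a stationary point at all. The input is an admissible map with rational coefficients on a product of half-lines, second-order cones and real semidefinite cones. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of integer polynomial equations; see [19]. Part (b) below encodes binary vectors by one parameter, in the spirit of Murty's parametric linear programs [14].

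**Theorem 3.3.** *For such inputs, deciding whether $\Psi_{\rm FB}$ has a stationary point is*

(a) *$\exists\mathbb R$-complete on products of two semidefinite cones, even for strictly feasible problems;*

(b) *NP-hard on products of a half-line and one semidefinite cone;*

(c) *solvable in polynomial time when $r_1+\cdots+r_m$ is bounded by a constant.*

**Proof.** (a) Theorem 2.1 and (7) give membership in $\exists\mathbb R$. It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [18]. Express the ball constraint as $v_0^2+\|v\|^2=1$. Introduce variables for the sums $v_i+v_j$ and for all the required squares, so that the given equations become linear.

All these variables have absolute value at most $4$ at a solution. The encoding in the proof of Theorem 3.2 therefore produces, in polynomial time, a system (9) with a trace equation. Proposition 3.3 completes the reduction.

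(b) We reduce from the subset sum problem $\sum_{j=0}^{N-1}c_j\chi_j=c$, $\chi\in\{0,1\}^N$. Let $t$ be the variable of the half-line, and put $F_1=0$. For $j=N-1,\dots,0$, define

$$t_j=t-\sum_{l>j}2^l\chi_l,\qquad\chi_j=(t_j-2^j+1)_+-(t_j-2^j)_+,\qquad\chi_j'=(2\chi_j-1)_+ .$$

The equation $\chi_j'=\chi_j$ holds exactly when $\chi_j\in\{0,1\}$. If $t$ is an integer in $[0,2^N)$, then the $\chi_j$ are its binary digits.

The $3N$ positive parts form the unique vector $w$ with $w=(Lw+tb+b_0)_+$, where $L$ is a strictly lower triangular integer matrix. Rescale $w_\nu$ by the factor $\eta^\nu$, with $\eta=1/(1+\sum|L_{\nu\mu}|)$. The equation keeps its form, the data keep polynomial length, and now $\|L\|\le1$. Then $w$ is the unique solution of the monotone LCP with $H(w)=w-Lw-tb-b_0$.

Use Lemma 3.1 to impose the linear equations $\chi_j'=\chi_j$ and $\sum_jc_j\chi_j=c$, and then apply Lemma 2.2. The result is an admissible map on $\mathbb R\times\mathcal S_{4N+2}$. Its merit function has a stationary point exactly when the subset sum instance is solvable.

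(c) Substitute $y=F(x)$ in (7) and (8). When the total rank is bounded, this leaves a bounded number of quadratic equations. Grigoriev and Pasechnik [9] showed that real solvability of a fixed number of rational quadratic equations, in any number of unknowns, is decidable in polynomial time. □

Theorem 3.3(b) reduces the number of factors needed for the NP-hardness in [11] from unbounded to two, and part (c) shows that, unless P = NP, no fixed number of second-order cones can replace the semidefinite factor. We have not determined the order of $\log\kappa(\mathbb A)$ for all products of two factors of which at least one has rank two, nor whether the problem in part (b) is $\exists\mathbb R$-complete.
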